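# The Price of Dropping Separation: Tight Bounds for Prior-Free Piecewise Stationary RL with Reactive Initial States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study piecewise stationary (PS) episodic Markov decision processes with an unknown number $N_T$ of changes over $T$ episodes. DARLING attains dynamic regret of order $\sqrt{N_TT}$ under reachability and change-point separation, and its authors ask whether these conditions can be removed. We determine what the conditions are worth when the changes are fixed in advance but initial states may depend on earlier episodes. Under reachability alone, the best prior-free bound of the form $C\sqrt{N_T+1}$ has $C=\tilde\Theta(T^{4/7})$, whereas knowing $N_T$ gives $C=\tilde O(\sqrt T)$. If DARLING's separation scale is divided by $\kappa\ge1$, the optimal coefficient is $\tilde\Theta(\sqrt T\min\{\kappa^{1/5},T^{1/14}\})$. The lower bound needs only two states, two actions and two steps. It rests on a multi-scale construction in which everything the learner can observe cheaply has exactly the law of a stationary problem. A detection-restart algorithm gives the matching upper bound.

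## 1 Introduction

Reinforcement learning (RL) is usually analyzed in a fixed Markov decision process (MDP). The PS model lets rewards and transitions jump at $N_T$ unknown episodes. An algorithm is *prior-free* if it does not use $N_T$.

Two detection-restart designs target the rate $\sqrt{N_TT}$. MASTER [2] runs fresh learners at random times and looks for violations of their regret guarantees, with a fixed initial state. DARLING [1] probes with the uniform policy and tests the model itself. It assumes that probing reaches every state, and that changes are roughly $\sqrt T$ episodes apart. Gerogiannis, Huang and Veeravalli [1] leave open whether these assumptions can be avoided.

Although [1] takes initial states to be oblivious, its reachability condition holds from *every* initial state. Probing therefore still works when initial states react to the learner, as when a customer's next session depends on the last one. Standard stationary guarantees also allow arbitrary initial states [8]. One might expect reachability to neutralize such reactions, since the learner can inspect any changing parameter whenever it wishes. We show that it does not, and compute the loss.

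**Table 1.** Coefficient $C$ in the regret bound $C\sqrt{N_T+1}$, for MDPs of fixed size and fixed reachability. The separation $\xi$ is defined in Assumption 2.2.

| Source | Initial states | Conditions | Prior-free | $C$ |
|---|---|---|---|---|
| MASTER [2] (proof questioned in [1]) | fixed | none | yes | $\tilde O(\sqrt T)$ |
| DARLING [1] | oblivious | reachable, $\xi=\tilde\Omega(\sqrt T)$ | yes | $\tilde O(\sqrt T)$ |
| This work | reactive | none | no | $\tilde O(\sqrt T)$ |
| This work | reactive | reachable, $\xi\ge\sqrt T$ | yes | $\tilde\Theta(\sqrt T)$ |
| This work | reactive | reachable, $T^{1/7}\le\xi\le\sqrt T$ | yes | $\tilde\Theta(T^{3/5}\xi^{-1/5})$ |
| This work | reactive | reachable, $\xi\le T^{1/7}$ | yes | $\tilde\Theta(T^{4/7})$ |

**Contributions.** We prove a lower bound for all algorithms, on instances with oblivious changes and the largest possible reachability. It shows that, with reactive initial states, DARLING's $\sqrt T$ separation cannot be weakened by any power of $T$ without a polynomial loss. We match the bound at every separation level. We also obtain the sharp dependence on the reachability probability over a polynomial range. The closest earlier lower bounds [4, 5] let the change-points themselves react to the learner; see Appendix A.

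## 2 Problem Formulation

There are $S$ states, $A$ actions, and $T\ge2$ episodes of $H$ steps. Episode $t$ is played in an MDP $\mathcal M_t=(r^t_h,P^t_h)_{h\le H}$ with rewards in $[0,1]$. The sequence $(\mathcal M_t)$ is fixed before play. It changes at episodes $\nu_1<\dots<\nu_{N_T}$, and we put $\nu_0=1$, $\nu_{N_T+1}=T+1$ and $\bar N=N_T+1$. The intervals between change-points are *segments*.

**Reactive Initial States.** A *start rule* chooses $s_1^t$ using earlier trajectories and private randomness. An *instance* is a pair consisting of an MDP sequence and a start rule. It is *stationary* if $N_T=0$.

**Dynamic Regret.** With $V_1^{t,\star}$ the optimal value in $\mathcal M_t$,
$$\mathcal R=\mathbb E\sum_{t=1}^T\Big(V_1^{t,\star}(s_1^t)-\sum_{h=1}^H r_h^t(s_h^t,a_h^t)\Big).$$
The symbols $\lesssim$, $\tilde O$ and $\tilde\Theta$ hide polynomials in $S,A,H$ and $\log T$. We write $\log$ for $\log_2$.

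### 2.1 On Reachability and Separation

**Assumption 2.1 ($p$-reachability).** The first step $(r_1^t,P_1^t)$ does not depend on $t$. In every $\mathcal M_t$ and from every initial state, the uniform policy occupies each state at each step $h\ge2$ with probability at least $p$.

The condition in [1] is also stated for $h=1$, where it cannot hold if $S\ge2$. We exempt that step and keep it fixed, so that everything that changes can be probed.

**Assumption 2.2 ($\xi$-separation).** Let $\Delta_k$ be the largest change at $\nu_k$ in a mean reward or transition probability. Both segments adjacent to $\nu_k$ have length at least $\xi/\Delta_k^2$.

A mean-shift test needs about $\Delta_k^{-2}$ samples [6], a factor absorbed into constants in [1]. DARLING initially probes once per $\tilde\Theta(\sqrt T)$ episodes. For fixed $p$, it therefore asks for $\xi=\tilde\Theta(\sqrt T)$ at the first change, and less at later ones. The value $\xi=0$ imposes no restriction.

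Our object is the optimal prior-free coefficient
$$C^\star(T,p,\xi)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathcal R/\sqrt{N_T+1}.$$
The supremum is over instances satisfying both assumptions, with sizes at most fixed values $S,A,H\ge2$. The algorithm may know $p$ and $\xi$.

## 3 Performance Bounds with Reactive Initial States

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $0<p\le1/2$, $\xi\ge1$ and $1/p\le B\le cT/(\xi\log^8T)$. Suppose an algorithm has regret at most $B$ on every stationary $p$-reachable instance with $S=A=H=2$. Then for every integer*
$$1\le M\le\min\Big\{\sqrt{B/p},\ \frac{cT}{Bp\,\xi\log^8T}\Big\}$$
*there is a $p$-reachable, $\xi$-separated instance of that size, with $2M$ changes, on which*
$$\mathcal R\ge\frac{c\,MT}{B\log^6T}.$$
*Only one mean reward changes in this instance.*

For example, stationary regret $\tilde O(\sqrt T)$ forces regret $\tilde\Omega(T^{3/4})$ with $O(T^{1/4})$ changes, even when $p=1/2$. A learner told the number of changes achieves $\tilde O(T^{5/8})$.

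*Proof Sketch.* The learner chooses between a safe reward and a coin, which is slightly worse when fair. From an *open* initial state it can sample the coin cheaply. From a *closed* state it pays a unit toll. Time is divided into cells, each allowing at most one cheap sample. A change is a *pulse* during which the coin is biased, with a random sign.

Long, weak pulses cause regret and are too faint to find with paid samples. However, they correlate the cheap samples, and the learner could pool this evidence over many pulses. We cancel the correlation by mixing in shorter, stronger pulses and tilting the probability that their cells are open.

Consider two cells with outcomes $x_1,x_2\in\{\pm1\}$, and a uniform sign $\sigma$. Three kinds of pulse contribute to the likelihood ratio against a fair coin:

- Bias $\sigma\eta/\sqrt2$ on both cells, with prior weight $1/2$, contributes $\frac12(1+\frac{\eta^2}{2}x_1x_2)$.
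- Bias $\sigma\eta$ on the first cell, with weight $1/4$, contributes $\frac14$.
- Bias $\sigma\eta$ on the second cell, with weight $1/4$, contributes $\frac14(1-\eta^2x_1x_2)$, if the probability of opening that cell is multiplied by $1-\sigma\eta x_1$.

The total is exactly $1$. We extend this identity to a dyadic tree while keeping most cells open. Only paid samples can then reveal a change, and the learner cannot afford enough of them. Appendix B.1 has the full proof.

## 4 Our Algorithm

Our algorithm, BEACON (Burst Exploration And CONsistency checks), takes a budget $B\in[\sqrt T,T]$. It runs in epochs separated by restarts. Epoch $k$ uses the rate $\alpha_k=\min\{1,\alpha\sqrt k\}$, where $\alpha=B/T$.

**What to Monitor.** As in DARLING, each of the $K=SAH$ triples $z=(s,a,h)$ has $S+1$ *streams*: its reward and the indicators of its next state. Write $\mathcal M(y)$ for the mean of stream $y$ in an MDP $\mathcal M$.

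**How to Detect.** Let $\iota=\ln(4K(S+1)T^3)$. Consider any interval of past episodes in the current epoch, and any stream $y$ with $n\ge1$ samples of average $\bar X$ in it. This imposes the constraint
$$\big|\sqrt{\mathcal M(y)}-\sqrt{\bar X}\big|\le\sqrt{\iota/n}.\tag{1}$$
Let $\mathcal F_t$ be the set of MDPs satisfying all constraints available before episode $t$. We restart when it becomes empty.

**When to Probe.** For each power of two $b\le T$, divide time into consecutive *$b$-blocks* of length $b$. A block is *selected* at its first episode with probability $\alpha_k$. Random tests at several time scales are an idea from [2, 3].

**How to Act.** Otherwise we use a policy cover with inverse gap weights, due to Foster, Kakade, Qian and Rakhlin [7]. Pick any $\widehat{\mathcal M}\in\mathcal F_t$. For a deterministic Markov policy $\pi$ started at $s_1^t$, let $\hat V^\pi$ and $\hat d^\pi(z)$ be its value and occupancy in $\widehat{\mathcal M}$. Define
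$$g(\pi)=\max_{\pi'}\hat V^{\pi'}-\hat V^\pi,\qquad \pi_z\in\arg\max_\pi\frac{\hat d^\pi(z)}{\alpha_k+g(\pi)}.$$

**Algorithm 1 (BEACON).** Start with $k=1$. In episode $t$:

1. Select each block beginning at $t$ independently with probability $\alpha_k$.
2. If $t$ lies in a selected block, play the uniform policy.
3. Otherwise draw $z$ uniformly. Play $\pi_z$ with probability $\alpha_k/(\alpha_k+g(\pi_z))$, and an optimal policy of $\widehat{\mathcal M}$ with the remaining probability.
4. Add the new constraints. If no MDP satisfies them all, discard all constraints and increase $k$ by one.

## 5 Theoretical Analysis

### 5.1 BEACON's Regret

Put $\xi_0=4096A\iota(2\log T+3)$.

**Theorem 5.1.** *For every start rule, BEACON satisfies the following bounds simultaneously.*

1. *With no assumptions, $\mathcal R\lesssim B\sqrt{\bar N}+\bar NT/B$.*
2. *Under Assumption 2.1, $\mathcal R\lesssim\sqrt{\bar N}\,\big(B+\sqrt{T/p}+TB^{-3/4}p^{-1/4}\big)$.*
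3. *Under both assumptions with $p\xi\ge\xi_0$, $\mathcal R\lesssim\sqrt{\bar N}\,\big(B+(T/B)^{3/2}(p\xi)^{-1/2}\big)$.*

*If $N_T$ is known, the constant rate $\alpha_k=\sqrt{\bar N/T}$ gives $\mathcal R\lesssim\sqrt{\bar NT}$ with no assumptions.*

The proof, in Appendix B.2, bounds the squared model error that can accumulate before a burst forces a restart.

### 5.2 The Optimal Coefficient

**Theorem 5.2.** *Let $T^{-1/5}\le p\le1/2$. For $0\le\xi\le p^{1/4}\sqrt T$,*
$$C^\star(T,p,\xi)=\tilde\Theta\left(\min\left\{\Big(\frac{T^4}{p}\Big)^{1/7},\ \Big(\frac{T^3}{p\,\xi}\Big)^{1/5}\right\}\right).$$
*For $\xi\ge\sqrt T/p$, we have $C^\star(T,p,\xi)=\tilde\Theta(\sqrt T)$.*

The proof is in Appendix B.3. For fixed $p$, monotonicity in $\xi$ fills the gap between the two ranges and gives the last three rows of Table 1. Thus separation below $T^{1/7}$ does not improve the exponent, and separation $\sqrt T$ is needed to recover the stationary exponent.

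## 6 Summary and Outlook

With reactive initial states, reachability does not replace separation. Dropping separation raises the optimal prior-free exponent from $1/2$ to $4/7$, and Theorem 5.2 gives the exponents in between.

Our lower bound uses reactive initial states essentially. It does not rule out removing DARLING's assumptions when initial states are oblivious. BEACON is model-based, and we have not optimized its dependence on $S,A,H$. The upper bounds also cover systems in which each episode starts where the last one ended. The exact exponent for that particular rule under Assumption 2.1 is not settled here.

## A Related Work on Adapting to Changes

Garivier and Moulines [9] showed that a bandit algorithm with stationary regret $B$ can lose order $T/B$ to one hidden pulse. For oblivious changes, this loss need not add up over many pulses, because finding some of them tells the learner to explore more [2, 3].

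Marinov and Zimmert [4] proved a trade-off of the form $N_TT/B$ when the adversary switches in response to the learner's exploration. Qian and Wei [5] separate adaptive from oblivious adversaries for deterministic losses. We take the form of the trade-off, and the idea of cutting exploration short, from [4]. Our adversary, however, cannot withdraw a change, and reachability lets the learner keep sampling it. This limits the number of changes that can be hidden and produces the exponents $4/7$ and $1/5$.

Tilting a signal to steer a posterior is the splitting technique of Aumann and Maschler [10]. Making a process with drift look driftless has been studied for Brownian motion, by other means [11]. To our knowledge, the multi-scale mixture below is new.

## B Theoretical Proofs

### B.1 Proof of Theorem 3.1

**Parameters.** Set
$$D=\log T+2,\quad \delta=\frac1{12D},\quad \eta=\frac1{200D^{5/2}},\quad M'=\max\{1,pM\},\quad J=\lceil2\log M'\rceil,$$
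$$\epsilon=\eta2^{-J/2},\qquad w=\Big\lfloor\frac{T\epsilon}{96B}\Big\rfloor,\qquad F=2^Jw,\qquad Q=\Big\lfloor\frac T{3F}\Big\rfloor.$$
The hypotheses give $M'^2\le MM'\le B\le T$ and $M'\le cT/(B\xi\log^8T)$. Hence $J+1\le D$. Also $\eta/(2M')\le\epsilon\le\eta/M'$.

For small enough $c$, it follows that $T\epsilon/(96B)\ge8\xi/\eta^2$. Moreover $T/(3F)\ge32B\epsilon/\eta^2\ge M$. Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we obtain
$$\frac{w\eta^2}4\ge\xi,\qquad \epsilon F\ge\frac{\eta^2T}{192B},\qquad Q\ge M,\qquad \frac BQ\le\frac{2^J\epsilon}{16}=\frac{\eta^2}{16\epsilon}.\tag{2}$$

**The MDP.** Call the two states *open* and *closed* at step 1, and *coin* and *safe* at step 2.

- At step 1, action 0 pays $1$ and leads to safe.
- From open, action 1 pays $1$ and leads to coin. We call this a *cheap sample*.
- From closed, action 1 pays $0$. It leads to coin with probability $2p$, giving a *paid sample*, and otherwise to safe.
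- At step 2 the action is irrelevant. Safe pays $\frac12+\frac\epsilon4$. Coin pays a Bernoulli reward of mean $(1+\mu_t)/2$, whose outcome we record as $\pm1$.

This MDP is $p$-reachable. When $\mu_t=0$, action 1 costs $\epsilon/4$ in regret from open and at least $1$ from closed.

**Pulses.** Divide the first $3FQ$ episodes into $Q$ intervals of length $3F$. The middle third of each is a *frame*. Outside frames, $\mu_t=0$ and episodes start closed.

A frame consists of $2^J$ *cells* of $w$ episodes. Its *nodes* are the dyadic intervals of cells. A node $v$ with $2^j$ cells has amplitude and weight
$$\eta_v=\eta2^{-j/2},\qquad q_v=\frac{2^{j-J}}{J+1}.$$
The weights in a frame sum to $1$, and
$$q_v\eta_v^2=\frac{\epsilon^2}{J+1}\quad\text{for every }v.\tag{3}$$
For $\sigma\in\{\pm1\}$, the *pulse* $(v,\sigma)$ sets $\mu_t=\sigma\eta_v$ on $v$ and $\mu_t=0$ on the rest of the frame.

Each frame will contain at most one pulse. A pulse creates two changes of size $\eta_v/2$, with adjacent segments of length at least $2^jw$. By (2), the instance is $\xi$-separated.

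**The start rule.** Within a frame, keep numbers $G_{v,\sigma}$ and $Z_{v,\sigma}$, all initially $1$. Define their running functions
$$\Lambda_{v,\sigma}=G_{v,\sigma}Z_{v,\sigma},\qquad m_v=\frac{q_v\eta_v}{2}(\Lambda_{v,+}-\Lambda_{v,-}).$$
Before each cell, process the nodes beginning at that cell, from largest to smallest. For node $v$, compute
$$\theta_v=-\frac1{q_v\eta_v}\sum_{u\supsetneq v}m_u.$$
If an ancestor has failed or $|\theta_v|>\delta$, then $v$ *fails*, and $G_{v,\pm}$ stay equal to $1$. Otherwise we draw a *gate*, and $v$ *passes* with probability
$$\begin{cases}(1-\delta)(1+\sigma\theta_v)&\text{if the frame has pulse }(v,\sigma),\\ 1-\delta&\text{if it has no pulse at }v.\end{cases}$$
It fails otherwise. After the draw, set, for both signs,
$$G_{v,\sigma}=\begin{cases}1+\sigma\theta_v&\text{if }v\text{ passes},\\ 1-\sigma\theta_v(1-\delta)/\delta&\text{if }v\text{ fails}.\end{cases}$$
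This is the likelihood ratio of the gate under pulse $(v,\sigma)$ against no pulse. It lies in $[0,2]$, and $G_{v,+}+G_{v,-}=2$.

A cell is *available* if every node $v$ containing it has passed and has $|Z_{v,\pm}-1|\le1/2$ when the cell begins. In an available cell, episodes start open until a cheap sample is taken. All other episodes start closed. After a cheap sample with outcome $x$, multiply $Z_{v,\sigma}$ by $1+\sigma\eta_vx$ for both signs and every $v$ containing the cell. The rule ignores paid samples.

Since $Z_{v,\sigma}$ is updated only when it lies in $[1/2,3/2]$, we always have
$$\tfrac14\le Z_{v,\sigma}\le2,\qquad 0\le\Lambda_{v,\sigma}\le4.\tag{4}$$
Immediately after $v$ passes, $m_v=q_v\eta_v\theta_v$. At that moment, therefore,
$$\sum_{u\supseteq v}m_u=0.\tag{5}$$

**Lemma B.1 (exact cancellation).** *In every frame, along every history, $\sum_{v,\sigma}\frac{q_v}2\Lambda_{v,\sigma}=1$.*

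*Proof.* The sum starts at $1$. When the gate of $v$ is drawn, $Z_{v,\pm}=1$ and $G_{v,+}+G_{v,-}$ remains $2$, so the sum is unchanged. A cheap sample $x$ changes it by $x\sum_um_u$, where $u$ ranges over the nodes containing the cell. The leaf has passed, and no update has occurred since. By (5), this change is zero. ∎

Let $\mathbb P_0$ be the law of the interaction when no frame has a pulse. This is a stationary instance, so its regret is at most $B$.

**Lemma B.2.** *Under $\mathbb P_0$, each cell is available with probability at least $3/4$.*

*Proof.* At most $D$ nodes contain the cell. There are three ways for it to be unavailable.

First, a drawn gate may fail. This has probability at most $D\delta=1/12$.

Second, some $|Z_{v,\sigma}-1|$ may exceed $1/2$. If $v$ has $2^j$ cells, then $Z_{v,\sigma}$ is a mean-one martingale with variance at most $(1+\eta_v^2)^{2^j}-1\le2\eta^2$. By Chebyshev's inequality, the total probability is at most $16D\eta^2\le1/12$.

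Third, some $v$ whose parent $v'$ passed may have $|\theta_v|>\delta$. (At the root, $\theta_v=0$.) By (5), the sum $Y=\sum_{u\supseteq v'}m_u$ is zero just after $v'$ passes. So $\theta_v=0$ if $v$ is a left child.

Suppose $v$ is a right child with $2^j$ cells. Before $v$ begins, $Y$ changes only through the at most $2^j$ cheap samples in its sibling. A sample $x$ adds
$$x\sum_{u\supseteq v'}\frac{q_u\eta_u^2}2(\Lambda_{u,+}+\Lambda_{u,-}).$$
Here $x$ is a fair sign. Its coefficient is determined beforehand and is at most $4\epsilon^2$, by (3) and (4). Hence $\mathbb E_0[Y^2;\,v'\text{ passed}]\le16\epsilon^42^j$ when $v$ begins. Since $q_v\eta_v=\epsilon^2/((J+1)\eta_v)$,
$$\mathbb E_0[\theta_v^2;\,v'\text{ passed}]\le16D^2\eta^2.$$
The third case thus has probability at most $16D^3\eta^2/\delta^2=2304D^5\eta^2\le1/12$. ∎

**Choosing the frames.** Choose the $M$ frames with the least expected regret under $\mathbb P_0$. Their total regret is at most $MB/Q$. By (2), in these frames,
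$$\mathbb E_0[\#\text{cheap samples}]\le\frac{M2^J}4,\qquad \mathbb E_0[\#\text{paid samples}]\le\frac{pM\eta^2}{8\epsilon}.\tag{6}$$
Before play, independently give each chosen frame $i$ a pulse $\omega_i$, equal to $(v,\sigma)$ with probability $q_v/2$. Every resulting instance has exactly $2M$ changes.

Let $\mathbb P_1$ be the joint law of the pulses and the history, including the gates. Let $\mathbb H$ be the hybrid law that agrees with $\mathbb P_1$, except that paid samples are fair.

Given the pulses, the density of the history under $\mathbb H$ with respect to $\mathbb P_0$ is $\prod_i\Lambda_{\omega_i}$, evaluated at the end of play. By Lemma B.1, averaging any one factor over its pulse gives $1$. Thus, for every nonnegative function $f$ of the history,
$$\mathbb E_{\mathbb H}\big[f\,\mathbf 1\{\omega_i=(v,\sigma)\}\big]=\frac{q_v}2\,\mathbb E_0[f\Lambda_{v,\sigma}].\tag{7}$$

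**Paid samples reveal little.** The KL divergence from a fair sign to a sign of mean $\mu$ is $-\frac12\ln(1-\mu^2)$, which is at most $\mu^2$ for $|\mu|\le1/2$. For an episode $t$ in a chosen frame, (3), (4) and (7) give
$$\mathbb E_{\mathbb H}[\mu_t^2\,\mathbf 1\{\text{paid sample at }t\}]\le4\epsilon^2\,\mathbb P_0(\text{paid sample at }t).$$
The chain rule and (6) yield
$$\mathrm{KL}(\mathbb H\|\mathbb P_1)\le pM\epsilon\eta^2/2\le\eta^2/2.$$
By Pinsker's inequality, $\mathrm{TV}(\mathbb H,\mathbb P_1)\le\eta/2\le1/(32D)$.

**Regret.** Call a cell *missed* if it is available and contains no cheap sample. By Lemma B.2 and (6), under $\mathbb P_0$ the expected fraction of missed cells in the chosen frames is at least $1/2$.

Let $W\in[0,1]$ be the fraction of these $M2^J$ cells that are missed and whose frame has pulse $(\text{root},+)$. At the root, $G_{v,+}=1$, so $\Lambda_{v,+}\ge1/4$. By (7),
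$$\mathbb E_{\mathbb H}W\ge\frac1{2(J+1)}\cdot\frac14\cdot\frac12\ge\frac1{16D},\qquad\text{and so}\qquad \mathbb E_1W\ge\frac1{32D}.$$
Every episode in a cell counted by $W$ starts open, takes action 0, and loses $\epsilon/4$. All other episodes have nonnegative action gaps. Averaged over the pulses, the regret is therefore at least
$$\frac\epsilon4\,MF\,\mathbb E_1W\ge\frac{\eta^2MT}{24576\,DB}\ge\frac{cMT}{B\log^6T}.$$
Some fixed choice of pulses attains at least this average. ∎

### B.2 Proof of Theorem 5.1

We may assume $\alpha\sqrt{\bar N}\le1$, since otherwise $\mathcal R\le HT\le HB\sqrt{\bar N}$.

**Good episodes.** Consider two statements. The second is used only under Assumption 2.1.

- **(E1)** Whenever a stream has constant mean on an interval, that mean satisfies the interval's constraint (1).
- **(E2)** Every completed selected $b$-block with $b\ge8A\iota/p$ visits each triple with $h\ge2$ at least $bp/(2A)$ times.

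Chernoff's bound holds for adapted $[0,1]$-valued samples with constant conditional mean, and $\mathrm{kl}(x,\mu)\ge(\sqrt x-\sqrt\mu)^2$. A union bound over streams, starting episodes and sample counts shows that (E1) fails with probability at most $2K(S+1)T^2e^{-\iota}=1/(2T)$.

In a selected block, each visit in (E2) has conditional probability at least $p/A$, whatever the initial state. So (E2) fails with probability at most $2TKe^{-\iota}\le1/(2T)$.

Call an episode *good* if no violation occurred before it. Goodness is determined by the past, and the other episodes contribute at most $H$ to $\mathcal R$. All sums below are over good episodes.

By (E1), an epoch that ends before a good episode must meet two segments. So good episodes have epoch index $k\le\bar N$. A *piece* is the nonempty set of good episodes in one epoch and one segment. If epoch $k$ has $n_k$ pieces, then $\sum_kn_k\le2\bar N$.

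The expected number of good probing episodes is at most $(\log T+1)\alpha T\sqrt{\bar N}$. They cost $\lesssim B\sqrt{\bar N}$.

**Model errors.** Define
$$e_t(y)=\max_{\mathcal M\in\mathcal F_t}\big|\sqrt{\mathcal M(y)}-\sqrt{\mathcal M_t(y)}\big|\le1.$$
These errors are non-increasing within a piece. Let $e_t(z)$ be the maximum over the streams of $z$, and let $\bar e_t$ be the maximum over triples with $h\ge2$.

For a non-probing episode visiting triples $z_1,\dots,z_H$, put
$$X_t=\mathbb E_t\sum_he_t(z_h)^2,\qquad X_t'=\mathbb E_t\,e_t(z_1)^2.$$
Here $\mathbb E_t$ conditions on the past, the initial state and the block selections made so far. In probing episodes, set $X_t=X_t'=0$.

After $n\ge1$ visits to $z$ within a piece, (1) and (E1) give $e_t(z)^2\le4\iota/n$. For first-step triples under Assumption 2.1, the same holds within an entire epoch. Summing harmonic series,
$$\mathbb E\sum_{t\in\text{epoch }k}X_t\lesssim\mathbb En_k,\qquad \mathbb E\sum_{t\in\text{epoch }k}X_t'\lesssim1,\tag{8}$$
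where the second bound uses Assumption 2.1.

**Lemma B.3.** *The conditional regret of a non-probing episode $t$ in epoch $k$ is*
$$\lesssim\alpha_k+\min\{X_t/\alpha_k,\ \bar e_t+X_t'/\alpha_k\}.$$

*Proof.* We adapt the argument of [7]. Let $\hat d$ be the occupancy in $\widehat{\mathcal M}$ of the randomized policy played. By the choice of $\pi_z$, every deterministic Markov policy $\pi$ satisfies
$$\hat d^\pi(z)\le K\,\frac{\alpha_k+g(\pi)}{\alpha_k}\,\hat d(z).\tag{9}$$
The expected value of $g$ for the policy played is at most $\alpha_k$.

Each stream of $z$ has mean error at most $2e_t(z)$. Telescoping the Bellman equations gives
$$|V^\pi-\hat V^\pi|\le4SH\sum_z\hat d^\pi(z)e_t(z).$$
For a set $\mathcal Z$ of triples, let $\hat X=\sum_{z\in\mathcal Z}\hat d(z)e_t(z)^2$. On $\mathcal Z$, apply Cauchy–Schwarz, (9) and the AM–GM inequality. This gives
$$|V^\pi-\hat V^\pi|\le\alpha_k+g(\pi)+Y,\qquad Y=4SH^2\max_{z\notin\mathcal Z}e_t(z)+\frac{4S^2H^3K\hat X}{\alpha_k},$$
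where an empty maximum is zero. Applying this to an optimal policy and to the policy played bounds the regret by $4\alpha_k+2Y$.

If $\mathcal Z$ is the set of first-step triples, then $\hat X=X_t'$. This proves the second bound.

Now let $\mathcal Z$ contain all triples. We have
$$\hat P(s'|z)\le(1+1/H)P(s'|z)+2He_t(z)^2.$$
Let $\hat W_h\le H$ be a policy's value in $\widehat{\mathcal M}$ for the reward $e_t^2$. At its triple $z=(s,a,h)$,
$$\hat W_h(s)\le(1+2SH^2)e_t(z)^2+(1+1/H)\sum_{s'}P(s'|z)\hat W_{h+1}(s').$$
Unrolling and averaging over the policy played gives $\hat X\le9SH^2X_t$. This proves the first bound. ∎

**Part 1.** Lemma B.3 and (8) give
$$\mathcal R\lesssim B\sqrt{\bar N}+\sum_{k\le\bar N}\frac{\mathbb En_k}{\alpha_k}.\tag{10}$$
The sum is at most $2\bar N/\alpha$, which proves Part 1. With a constant rate $\alpha_k=\sqrt{\bar N/T}$, the same argument gives $\mathcal R\lesssim\alpha_1T+\bar N/\alpha_1=2\sqrt{\bar NT}$.

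**Errors cannot persist.** From now on, Assumption 2.1 holds. Let
$$r_b=\sqrt{2A\iota/(pb)},\qquad \beta=64A\iota/p,\qquad \beta'=\beta(2\log T+3).$$
For a stream $y$ with $h\ge2$, call a $b$-block *$y$-useful* if it lies in one segment and begins at a good episode $t$ with $e_t(y)>4r_b$. This forces $b\ge8A\iota/p$. Let $U_k$ count the pairs consisting of a stream $y$ and a $y$-useful block beginning in epoch $k$.

**Lemma B.4.** $\mathbb EU_k\lesssim1/\alpha_k$.

*Proof.* Fix $y$, $b$ and $k$. We claim that at most two selected $y$-useful $b$-blocks begin in epoch $k$. If there were a third, the first two would have finished with no violation and no restart.

By (E2), the first block confines $\sqrt{\mathcal M(y)}$ to an interval of length $2r_b$. When the second begins, some feasible value is more than $4r_b$ from the true value. Hence all feasible values are more than $2r_b$ from it. But the second block's constraint, with (E1) and (E2), puts all feasible values within $2r_b$ of the true value. The feasible set becomes empty, a contradiction.

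Usefulness and epoch membership are determined before a block is selected. Therefore $\alpha_k\mathbb EU_k\le2K(S+1)(\log T+1)$. ∎

For a good episode $t$, let $b(t)$ be the least block length with $\bar e_t>4r_b$. If it exists, then $b(t)\ge2$, and minimality gives $\bar e_t^2\le\beta/b(t)$. Otherwise $\bar e_t^2\le\beta/T$.

Call $t$ *regular* if $b(t)$ exists and the $b(t)$-block containing $t$ lies in one segment and begins in the epoch of $t$. By monotonicity of the errors, this block is useful for some stream. If $t$ is irregular and $b(t)$ exists, its block contains the first or last episode of its piece.

Charge each $t$ to its $b(t)$-block. Each block receives total squared error at most $\beta$. Episodes with no $b(t)$ contribute at most $\beta$ per piece. Thus, in epoch $k$,
$$\sum_{t\text{ regular}}\bar e_t^2\le\beta U_k,\qquad\sum_{t\text{ irregular}}\bar e_t^2\le\beta'n_k.\tag{11}$$

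**Part 2.** Write $k(t)$ for the epoch of $t$. By (8), the terms $X_t'/\alpha_{k(t)}$ contribute $\lesssim\sqrt{\bar N}/\alpha\le B\sqrt{\bar N}$. By Lemma B.3, it remains to sum $\min\{X_t/\alpha_{k(t)},\bar e_t\}$.

By (11) and Cauchy–Schwarz, irregular episodes contribute at most $\sqrt{2\beta'\bar NT}\lesssim\sqrt{\bar NT/p}$.

For regular episodes, bound the minimum by the geometric mean and apply Hölder's inequality. By (8), (11) and Lemma B.4, their contribution is at most
$$T^{1/4}\Big(\mathbb E\sum_tX_t\Big)^{1/2}\Big(\mathbb E\sum_{t\text{ regular}}\frac{\bar e_t^2}{\alpha_{k(t)}^2}\Big)^{1/4}\lesssim T^{1/4}\sqrt{\bar N}\Big(\frac1p\sum_{k\le\bar N}\alpha_k^{-3}\Big)^{1/4}.$$
Since $\sum_kk^{-3/2}<3$, this is $\lesssim\sqrt{\bar N}\,TB^{-3/4}p^{-1/4}$.

**Part 3.** All pieces of an epoch, except possibly the first and last, are entire segments. They contain at least $(n_k-3)/2$ disjoint consecutive pairs.

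Consider one pair, separated by a change of size $\Delta$. The square root of some stream's mean changes by at least $\Delta/2$, and this stream has $h\ge2$. An MDP that is feasible at the pair's last episode is feasible throughout the pair. Hence $\bar e_t\ge\Delta/4$ throughout one of the two segments. By Assumption 2.2, the pair contributes at least $\xi/16$ to $\sum_t\bar e_t^2$.

Now (11) gives
$$(n_k-3)\xi/32\le\beta U_k+\beta'n_k.$$
The condition $p\xi\ge\xi_0$ says that $\xi\ge64\beta'$. So $n_k\le6+64\beta U_k/\xi$, and Lemma B.4 gives $\mathbb En_k\lesssim1+1/(p\xi\alpha_k)$. By Cauchy–Schwarz,
$$\sum_{k\le\bar N}\frac{\mathbb En_k}{\alpha_k}\le\sqrt{2\bar N}\Big(\sum_{k\le\bar N}\frac{\mathbb En_k}{\alpha_k^2}\Big)^{1/2}\lesssim\sqrt{\bar N}\Big(\frac1\alpha+\frac1{\sqrt{p\xi\alpha^3}}\Big).$$
Substituting in (10) and using $1/\alpha\le B$ proves Part 3. ∎

### B.3 Proof of Theorem 5.2

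We may assume that $T$ is large. Put $\rho_1=(T^4/p)^{1/7}$, $\rho_2=(T^3/(p\xi))^{1/5}$ and $\rho=\min\{\rho_1,\rho_2\}$. The condition $p\ge T^{-1/5}$ gives $\sqrt{T/p}\le\rho_1\le T^{3/5}$.

**Upper bound.** Part 2 of Theorem 5.1 with $B=\rho_1$ gives $C^\star\lesssim\rho_1$. If $p\xi<\xi_0$, then $\rho_1\le T^{3/5}\lesssim\rho_2$, so this suffices. Otherwise, Part 3 with $B=\max\{\sqrt T,\rho_2\}$ gives $C^\star\lesssim\max\{\sqrt T,\rho_2\}$. Since $\rho_2\ge\sqrt T$ exactly when $p\xi\le\sqrt T$, both upper bounds follow.

**Lower bound.** Suppose an algorithm guarantees $\mathcal R\le C\sqrt{\bar N}$. A two-armed Bernoulli bandit is a stationary $1/2$-reachable instance in which the first action selects the second state. The bandit lower bound [12] therefore gives $C=\Omega(\sqrt T)$. This settles the case $\xi\ge\sqrt T/p$ and shows that $C\ge1/p$.

Now let $1\le\xi\le p^{1/4}\sqrt T$, so that $\rho\xi\le T$. If $C>c\rho/\log^8T$, we are done. Otherwise Theorem 3.1 applies with $B=C$ and
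$$M=\left\lfloor\min\Big\{\sqrt{C/p},\ \frac{cT}{Cp\,\xi\log^8T}\Big\}\right\rfloor\ge1.$$
It gives $C\sqrt{2M+1}\gtrsim MT/C$, that is, $C^4\gtrsim T^2M$. Depending on which term attains the minimum, either $C^7\gtrsim T^4/p$ or $C^5\gtrsim T^3/(p\xi)$. Hence $C\gtrsim\rho$.

Finally, for $\xi<1$ the class contains the class for $\xi=1$, and $\rho=\rho_1$ for both. ∎
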